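# Fairly Dividing Random Items of Unequal Worth: Balance, Then Match

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when $m$ indivisible goods can be divided without envy among $n$ agents with random additive utilities, where each good has its own distribution. Each distribution has a density bounded above and below by constants on an interval, whose right endpoint we call the *top* of the good. For identically distributed goods, the answer depends on divisibility: $2n$ goods suffice when $n\mid m$, and otherwise order $n\log n/\log\log n$ goods may be needed.

We allow arbitrary tops and relate existence to a deterministic partitioning problem, in which each bundle carries a *load* that measures its imbalance. If some partition has all loads at most $n^{-\varepsilon}$, and $m/n$ exceeds a suitable constant, then with high probability there is an envy-free allocation with nearly maximum welfare. If $m\le n\log^2n$ and every partition without oversized bundles has average load at least $2(m/n)\log n$, then with high probability no allocation is envy-free. We give three applications.

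* When the tops are independently perturbed on a fixed scale $\sigma$, then $O(n/\sigma)$ goods suffice, with no divisibility condition.
* When the tops are uniform within a factor $1\pm1/\kappa$ of a common value, for an integer $\kappa\ge3$, existence holds for all $m\ge\kappa n$ and fails at every smaller non-integer limiting ratio $m/n$.
* When the tops take $T\ge2$ generic values in fixed proportions, order $n\log n/\log\log n$ goods may be needed even if $n\mid m$. We find the leading constant.

## 1 Introduction

An allocation is envy-free if no agent prefers another agent's bundle to her own. With indivisible goods there may be no such allocation, which led Dickerson et al. (2014) to study random instances. They showed that giving every good to the agent who values it most is likely to be envy-free once $m=\Omega(n\log n)$.

For identically distributed goods, smaller $m$ is well understood. Manurangsi and Suksompong (2020) proved existence when $n\mid m$ and $m\ge2n$. They also proved non-existence up to $m=cn\log n/\log\log n$ when the remainder lies between $n^\varepsilon$ and $n-n^\varepsilon$. Round robin matches this bound up to a constant (Manurangsi and Suksompong 2021). Related work treats asymmetric agents (Bai and Gölz 2022), perturbations of individual utilities (Bai et al. 2022), and the subsidy needed when divisibility fails (Wu 2026).

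Kale, Kulkarni, and Garg (2025) gave each good its own distribution. They extended the $n\log n$ bound to this model, and proved existence when $n\mid m$ and $m\ge5n$. The latter proof gives every agent goods that she values close to $1$, so it requires every support to reach $1$. Yet the assets and houses that motivate the model differ in what they can be worth, and the experiments in that paper draw the endpoints of the supports at random. This leaves the following question.

*When do envy-free allocations exist if the goods differ in how valuable they can be?*

To our knowledge, no existence result was known for unequal tops and $m=o(n\log n)$. We show that divisibility is then neither necessary nor sufficient. What matters is how evenly the tops can be partitioned. In particular, a little continuous variation among the goods removes the $n\log n/\log\log n$ barrier.

### 1.1 Our Model

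**Fair allocation problem.** There are agents $N=[n]$ and goods $M=[m]$, and we write $r=m/n\ge1$. Utilities $u_i(j)\in[0,1]$ are additive. An allocation $(A_1,\dots,A_n)$ partitions all of $M$. It is *envy-free* if $u_i(A_i)\ge u_i(A_k)$ for all $i,k$. Its *welfare* is $\sum_iu_i(A_i)$.

**Distributions of utilities.** Fix constants $0<\alpha\le1\le\beta$. Good $j$ has a distribution $\mathcal U_j$ supported on an interval in $[0,1]$, with density between $\alpha$ and $\beta$ on that interval. The utilities $u_i(j)\sim\mathcal U_j$ are independent.

The right endpoint $b_j\in[1/\beta,1]$ of the support is the *top* of $j$. The *level* of a set $B$ is $b(B)=\sum_{j\in B}b_j$. We write $u(B)$ for the random value of $B$ to one agent.

The distributions may depend on $n$. When the tops are random, they are drawn first, and the distributions may then have any shapes obeying the bounds above. "With high probability" (whp) refers to $n\to\infty$, and logarithms are natural.

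**Loads.** In a partition $(B_1,\dots,B_n)$ of $M$, the *load* of $B_k$ is
$$\lambda_k=\sum_{i=1}^n\Pr[u(B_k)>b(B_i)].$$
This is the expected number of agents who would envy $B_k$ if everyone valued her own bundle at its full level. It depends only on the partition and the distributions. A partition is *moderate* if no bundle has more than $16\beta r$ goods.

## 2 Our Contribution and Techniques

### 2.1 Arbitrary Tops

**Theorem 2.1.**

(a) *For every $\varepsilon>0$ there is a constant $r_0=r_0(\varepsilon,\beta)$ such that, if $r\ge r_0$ and some partition has all loads at most $n^{-\varepsilon}$, then whp an envy-free allocation exists.*

(b) *If $r\le\log^2n$ and every moderate partition has average load at least $2r\log n$, then whp no envy-free allocation exists.*

In part (a), and in all our other existence results, the allocation also achieves a $1-o(1)$ fraction of the maximum welfare.

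The two parts nearly meet. Suppose $r$ is large enough and some moderate partition has *average* load at most $n^{-\varepsilon}$. Discard the bundles of load above $n^{-\varepsilon/2}$, together with as many agents. This removes $o(n)$ agents and $o(m)$ goods, and part (a) applies to the rest.

Part (b) adapts the first-moment argument of Manurangsi and Suksompong (2020). The main work is in part (a), which faces three difficulties.

First, we must rebuild the bundles to suit their owners while keeping the balance. We cut each bundle into a constant number of parts and exchange only parts of almost equal level.

Second, some parts have few substitutes. We show that few bundles contain such parts. These bundles stay whole, and we choose their owners to suit them.

Third, the hypothesis allows $n^{1-\varepsilon}$ envious pairs in expectation, so a union bound fails. In the last matching round we delete every edge that could create envy. Deleting edges and appealing to resilience is an idea of Manurangsi and Suksompong (2020). Here the bundles have different sizes and levels, and we control the deletions by making the last part a constant fraction of each bundle.

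### 2.2 Continuously Varying Tops

**Theorem 2.2.** *Fix $\sigma,\xi\in(0,1]$. Suppose the tops are independent. With probability $\xi$, each $b_j$ is drawn uniformly from an interval of length $\sigma$ that may depend on $j$, and otherwise it is drawn arbitrarily. There is a constant $C=C(\beta)$ such that whp an envy-free allocation exists whenever $m\ge Cn/(\xi\sigma)$.*

For example, linearly many goods suffice when the tops are i.i.d. from any fixed continuous density. For uniform tops we find the exact constant, which also shows that the order $1/\sigma$ is optimal.

**Theorem 2.3.** *Fix an integer $\kappa\ge3$ and $v>0$. Let the tops be i.i.d. uniform on $[(1-1/\kappa)v,(1+1/\kappa)v]\subseteq[1/\beta,1]$.*

(a) *If $m\ge\kappa n$, then whp an envy-free allocation exists.*

(b) *If $m/n$ tends to a non-integer $\rho\in(1,\kappa)$, then whp none exists.*

Thus the threshold is $3n$ for tops uniform on $[1/2,1]$, and $10n$ for tops that vary by $\pm10\%$.

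### 2.3 Finitely Many Tops

Call $\mathbf v\in\mathbb R^T$ *generic* if for every $\zeta>0$ there is $c>0$ such that
$$|\mathbf v\cdot w|\ge c\|w\|_\infty^{-(T-1)-\zeta}\qquad\text{for all nonzero }w\in\mathbb Z^T.$$
Almost every vector is generic, by the Borel–Cantelli lemma.

**Theorem 2.4.** *Fix $T\ge2$, a generic $\mathbf v$ with $v_1<\dots<v_T$, and $\varepsilon\in(0,1/2)$. Suppose every top is one of these values, and $m_h$ goods have top $v_h$, where $m_h/m\to\pi_h>0$. Put*
$$r^*=\frac{v_1}{\sum_h\pi_hv_h}\cdot\frac{\log n}{T\log\log n}.$$

(a) *If $r\ge(1+\varepsilon)r^*$, then whp an envy-free allocation exists.*

(b) *If $r\le(1-\varepsilon)r^*$ and some $m_h/n$ is at distance at least $\varepsilon$ from the integers, then whp none exists.*

For instance, $5n$ goods split evenly between two generic tops whp admit no envy-free allocation. So the $5n$ bound of Kale, Kulkarni, and Garg does not extend to unequal tops.

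**Organization.** Section 3 collects tools, and Section 4 disposes of large $m$. Section 5 proves Theorem 2.1. Section 6 proves Theorems 2.2 and 2.3, and Section 7 proves Theorem 2.4.

## 3 Preliminaries

We use the standard Chernoff, Hoeffding and Bernstein inequalities. An event is *overwhelmingly likely* if it has probability $1-n^{-\omega(1)}$.

The *shortfall* of agent $i$ on $B$ is $d_i(B)=b(B)-u_i(B)\ge0$, and $d(B)=b(B)-u(B)$. For an integer $g\ge1$, with $t_+=\max(t,0)$, let
$$\varphi_g(t)=\frac{(\beta t_+)^g}{g!}\le\Big(\frac{e\beta t_+}{g}\Big)^g.$$

**Lemma 3.1.** *Let $B$ contain $s\ge1$ goods.*

(i) $\Pr[d(B)\le t]\le\varphi_s(t)$, *and* $\mathbb E\,\varphi_g(t-d(B))\le\varphi_{g+s}(t)$.

(ii) $\Pr[d(B)<t]\ge(\alpha t/s)^s$ *for* $0\le t\le s$.

(iii) *If $s\ge16\beta r$, then* $\Pr[u(B)>2r]\ge0.8$.

*Proof.* Part (i) follows by induction from the density bound and the identity $\int_0^\infty\beta\varphi_g(t-x)\,dx=\varphi_{g+1}(t)$.

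For (ii), each good has shortfall below $t/s$ with probability at least $\alpha t/s$.

For (iii), each good is worth at least $1/(2\beta)$ with probability at least $1/2$. By Hoeffding's inequality, more than $s/4$ goods are worth this much, except with probability $e^{-s/8}\le e^{-2}$. ∎

Let $\delta=\sqrt{\log n/n}$. A list of $\nu=\Theta(n)$ numbers in $[0,1]$ is *even* if its $t$-th smallest entry is $t/\nu\pm O(\delta)$ for all $t$. Two even lists of equal length, once sorted, differ entrywise by $O(\delta)$.

**Lemma 3.2.** *Suppose a list of $\nu=\Theta(n)$ numbers consists of independent random blocks of bounded length, and the average of the laws of its entries is uniform on $[0,1]$. Then whp the list is even.*

*Proof.* By Hoeffding's inequality and a union bound, whp the number of entries at most $t/\nu$ is $t\pm O(\nu\delta)$ for every $t\in[\nu]$. ∎

A law is *$\ell$-mixable* if some $\ell$ random variables, each with that law, have a constant sum.

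**Lemma 3.3** (Wang and Wang 2011). *A law with mean $\mu$ and a monotone density on its support $[x,y]$ is $\ell$-mixable if and only if*
$$x+(y-x)/\ell\le\mu\le y-(y-x)/\ell.$$

In particular, uniform laws are $\ell$-mixable for all $\ell\ge2$.

### 3.1 Random Matchings

The next lemma is a form of local resilience (Sudakov and Vu 2008).

**Lemma 3.4.** *Let $G$ be a bipartite graph with $\nu\le n$ vertices per side, whose edges appear independently with probability $p\ge\log^2n/\nu$. The following is overwhelmingly likely. All degrees lie in $[0.9p\nu,1.1p\nu]$, and a perfect matching survives the deletion of any edge set with at most $0.2p\nu$ edges at each vertex.*

*Proof.* The degree bounds follow from Chernoff's inequality. Suppose they hold and no perfect matching survives. Hall's theorem gives sets $X,Y$ on opposite sides, with $|X|+|Y|=\nu+1$ and no surviving edge between them. Say $x=|X|\le|Y|$.

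Then at least $0.7p\nu x$ edges join $X$ to the complement of $Y$, which has $x-1\le\nu/2$ vertices. For fixed sets, the expected number of such edges is at most $0.5p\nu x$. So the event has probability $e^{-\Omega(x\log^2n)}$. Sum over $x$ and the at most $2n^{2x}$ choices of sets. ∎

We must also control what a matching reveals about agents who did not receive a good. Consider a procedure that runs in rounds. Each round hands out its own fixed collection of disjoint sets of goods. An agent $i$ is adjacent to a set $P$ if the earlier matchings permit this pair and $d_i(P)$ is at most a fixed threshold. The round selects the first perfect matching in a fixed ordering of matchings.

**Lemma 3.5.** *Let $\omega$ be a list of matchings that this procedure outputs with positive probability. Call $u_i(j)$ foreign if $\omega$ does not give $j$ to $i$. Let $E$ be an event determined by the foreign utilities, and increasing in those that concern goods handed out by $\omega$. Then $\Pr[E\mid\omega]\le\Pr[E]$.*

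*Proof.* The output is $\omega$ exactly when two events hold.

The first says that the edges of $\omega$ meet their thresholds. It is independent of the foreign utilities.

The second, $W$, says that in no round does a permitted matching that precedes the chosen one meet the thresholds on all its edges outside $\omega$. It depends only on foreign utilities for goods handed out, and is decreasing in them.

Fix the utilities for all other goods. By Harris's (1960) inequality, an increasing event and a decreasing event of independent variables are non-positively correlated. Averaging gives $\Pr[E\cap W]\le\Pr[E]\Pr[W]$. ∎

## 4 Envy-freeness for Many Goods

**Lemma 4.1.** *If $r\ge3\log n/\log\log n$, then whp there is an envy-free allocation with a $1-o(1)$ fraction of the maximum welfare.*

*Proof.* **Case 1: $r\le\log^2n$.** Let $s=\lfloor r\rfloor$, and give $m-sn$ fixed goods to distinct fixed agents. Sort the rest by their tops and cut them into $s$ layers of $n$ consecutive goods. In each layer, take the first perfect matching with all shortfalls at most $\log^2n/(\alpha n)$. These matchings exist whp by Lemma 3.4.

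Let $A_k'$ be the goods that agent $k$ receives from the layers. The levels of these sets differ by at most $1$. Each owner has total shortfall $o(1)$ on her set, and each bundle has at most one further good. So $i$ can envy $k$ only if $d_i(A_k')<3$. By Lemmas 3.5 and 3.1, this happens for some pair with probability at most $n^2\varphi_s(3)=o(1)$.

The welfare is $b(M)-o(m)$. This suffices, since no allocation has welfare above $b(M)$, and $b(M)\ge m/\beta$.

**Case 2: $r>\log^2n$.** Following Dickerson et al. (2014) and Kale, Kulkarni, and Garg (2025), give each good to the agent who values it most. The winner's expected shortfall is at most $1/(\alpha n)$. A loser's expected shortfall is at least $\mathbb E\,d(j)\ge1/(2\beta)$.

Hence $u_i(A_i)-u_i(A_k)$ is a sum of $m$ independent terms in $[-1,1]$, each with mean at least $1/(4\beta n)$ and variance at most $2/n$. By Bernstein's inequality, it is negative with probability $e^{-\Omega(r)}=o(n^{-2})$. ∎

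## 5 Envy-freeness for Few Goods

### 5.1 From a Plan to an Allocation

Fix an integer $D\ge2$ and constants $\theta,\eta\in(0,1)$. Put
$$p=n^{-\theta}\log^2n,\qquad p_0=n^{-1}\log^2n.$$

**Definition 5.1.** A *plan* is a partition $(B_1,\dots,B_n)$ into nonempty bundles of sizes $s_k$, where $\max_ks_k=o(\log n)$, with the following structure. Each index $k$, called a *seat*, is either rigid or flexible.

* A rigid seat has the *anchor* $B_k^0=B_k$.
* For a flexible seat, $B_k$ is cut into a possibly empty anchor $B_k^0$ and nonempty *parts* $B_k^1,\dots,B_k^D$, where $\eta s_k\le|B_k^D|\le(1-\eta)s_k$.
* For each $h\in[D]$, the flexible seats are divided into *$h$-classes* of at least $n^\theta$ seats. Within an $h$-class, all $h$-th parts have the same size.

The *allowance* $a(P)$ of a part is the least number with $\Pr[d(P)\le a(P)]=p$. For a nonempty anchor we use $p_0$ in place of $p$, and $a(\emptyset)=0$. Lemma 3.1(ii) and the bound $d(P)\le|P|$ give
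$$a(P)\le|P|\,p^{1/|P|}/\alpha,\tag{1}$$
and likewise with $p_0$ for anchors.

The *floor* and *ceiling* of seat $k$ are
$$f_k=b(B_k^0)-a(B_k^0)+\sum_{h=1}^D\min_P\big(b(P)-a(P)\big),\qquad c_k=b(B_k^0)+\sum_{h=1}^D\max_Pb(P).$$
Here $P$ ranges over the $h$-th parts in the $h$-class of $k$. The sums are omitted for rigid seats. Finally, put
$$t_{ik}=(c_k-f_i)_+,\qquad\Lambda_k=\sum_{i\ne k}(t_{ik}/s_k)^{s_k}.$$

**Algorithm 1: Filling a plan**

1. Join agent $i$ to seat $k$ if $d_i(B_k^0)\le a(B_k^0)$. Take the first perfect matching, hand out the anchors, and rename each agent after her seat.
2. For $h=1,\dots,D-1$ and each $h$-class, join agent $k$ of the class to an $h$-th part $P$ of the class if $d_k(P)\le a(P)$. Hand out the parts by the first perfect matching.
3. Let $H_k$ be the goods now held by agent $k$. Build the same graphs for $h=D$. Call an edge $(k,P)$ *blocked* if $d_i(H_k\cup P)<t_{ik}$ for some agent $i\in N\setminus\{k\}$.
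4. In each $D$-class, hand out the last parts by a perfect matching of unblocked edges.

**Lemma 5.1.** *Fix $\varepsilon>0$. Suppose a plan has $\Lambda_k\le n^{-\varepsilon}$ for every flexible seat, and $\sum_{k\text{ rigid}}\Lambda_k\le n^{-\varepsilon}$. Then whp Algorithm 1 returns an envy-free allocation with a $1-o(1)$ fraction of the maximum welfare.*

*Proof.* We repeatedly use that $C^{s_k}=n^{o(1)}$ for every constant $C$.

Each round concerns fresh goods, so Steps 1 and 2 succeed whp by Lemma 3.4. Fix their outcome $\omega$, and consider two bad events.

* $E_1$: there are a rigid seat $k$ and an agent $i\ne k$ with $d_i(B_k)<t_{ik}$.
* $E_2$: in some $D$-class, of size $\nu$ say, a vertex meets more than $0.2p\nu$ blocked edges.

Both events satisfy the hypothesis of Lemma 3.5. So we may bound their probabilities with the sets $H_k$ fixed and with all utilities independent and distributed as originally. By Lemma 3.1(i),
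$$\Pr[E_1]\le\sum_{k\text{ rigid}}(e\beta)^{s_k}\Lambda_k=o(1).$$

For $E_2$ we need the following.

*Claim. Let $k$ be flexible, and let $Q$ be a fixed nonempty set with $g=s_k-|Q|\ge\eta s_k$. It is overwhelmingly likely that*
$$Z_k(Q):=\sum_{i\ne k}\varphi_g\big(t_{ik}-d_i(Q)\big)\le0.1.$$

The terms are independent, and Lemma 3.1(i) gives $\mathbb EZ_k(Q)\le(e\beta)^{s_k}\Lambda_k=o(1)$. Since $(t_{ik}/s_k)^{s_k}\le n^{-\varepsilon}$, each term is at most
$$\varphi_g(t_{ik})\le(e\beta/\eta)^g(t_{ik}/s_k)^g\le n^{-\varepsilon\eta+o(1)}\le n^{-\varepsilon\eta/2}.$$
Using $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality gives
$$\Pr[Z_k(Q)>0.1]\le\exp\!\big(n^{\varepsilon\eta/2}(2\,\mathbb EZ_k(Q)-0.1)\big).$$
This proves the claim. Now fix a $D$-class of size $\nu$.

**Blocked edges at an agent $k$.** Condition on the other agents' utilities for $H_k$. By the claim, we may assume $Z_k(H_k)\le0.1$.

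Whether $(k,P)$ is an edge depends on agent $k$'s utilities for $P$. Whether it is blocked depends on the other agents' utilities for $P$. By Lemma 3.1(i), both happen with probability at most $pZ_k(H_k)\le0.1p$. These events are independent over the disjoint parts $P$. By Chernoff's inequality, it is overwhelmingly likely that at most $0.2p\nu$ occur.

**Blocked edges at a part $P$.** Condition on all utilities for $P$. We may assume that $P$ has at most $1.1p\nu$ neighbors. By the claim, we may also assume $Z_k(P)\le0.1$ for every $k$ in the class.

Since $|H_k|=s_k-|P|$, the edge $(k,P)$ is blocked with probability at most $Z_k(P)\le0.1$. These events are independent over $k$, because the sets $H_k$ are disjoint. Again it is overwhelmingly likely that at most $0.2p\nu$ occur.

A union bound gives $\Pr[E_2]=o(1)$. The utilities for the last parts are independent of $\omega$, so Lemma 3.4 shows that Step 4 succeeds whp.

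In the resulting allocation, $u_i(A_i)\ge f_i$ and $b(A_k)\le c_k$. Outside $E_1$, we have $d_i(A_k)\ge t_{ik}$ for all $i\ne k$. Therefore
$$u_i(A_k)\le c_k-t_{ik}\le f_i\le u_i(A_i).$$

Finally, (1) gives $a(P)=o(|P|)$ uniformly over parts and nonempty anchors, because $|P|=o(\log n)$. So the welfare is $b(M)-o(m)$. ∎

### 5.2 Existence

*Proof of Theorem 2.1(a).* By Lemma 4.1, we may assume $r\le3\log n/\log\log n$. Let $\gamma=1/(32\beta^2)$, and decrease $\varepsilon$ so that $\varepsilon\le\gamma/2$. Set
$$\theta=\varepsilon/4,\qquad D=\lceil4/(\theta\gamma)\rceil,\qquad\eta=1/(2D),\qquad r_0=2\beta D.$$
Let $(B_1,\dots,B_n)$ have all loads at most $n^{-\varepsilon}$, and write $s_k=|B_k|$.

**The sizes are comparable.** The lowest level is at most $r$. So Lemma 3.1(iii) gives $s_k<16\beta r$ for all $k$.

The highest level is at least $r/\beta$. If some level were below $r/(2\beta)$, Lemma 3.1(ii) would give the highest bundle a load of at least $(\alpha\gamma)^{16\beta r}=n^{-o(1)}$, a contradiction. Hence
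$$s_k\ge r/(2\beta)\ge D\qquad\text{and}\qquad s_k/s_i\ge\gamma\qquad\text{for all }i,k.$$

**Building the plan.** Cut each $B_k$ into $D$ parts whose sizes differ by at most one. These sizes lie between $s_k/(2D)$ and $2s_k/D\le s_k/2$. Give an $h$-th part $P$ the label $(h,|P|,\lfloor n^\theta b(P)\rfloor)$. There are at most $n^{\theta+o(1)}$ labels.

Start with every seat flexible and every anchor empty. While some label is carried by a positive number of flexible seats, but by fewer than $n^\theta$, make those seats rigid. Each label triggers this at most once, so the number of rigid seats is
$$R\le n^{2\theta+o(1)}.$$
The labels of the remaining seats define the classes of a plan.

**Bounding $\Lambda_k$.** Let $y_i=p^{D/(2s_i)}$ for flexible $i$, and $y_i=p_0^{1/s_i}$ for rigid $i$. By (1),
$$c_k\le b(B_k)+Dn^{-\theta},\qquad f_i\ge b(B_i)-Dn^{-\theta}-s_iy_i/\alpha.$$
Therefore
$$\frac{t_{ik}}{s_k}\le\frac{(b(B_k)-b(B_i))_+}{s_k}+2n^{-\theta}+\frac{y_i}{\alpha\gamma}.$$

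Raise this to the power $s_k$, using $(x+y+z)^s\le3^s(x^s+y^s+z^s)$, and sum over $i$. By Lemma 3.1(ii), the powers of the first term sum to at most $\alpha^{-s_k}\lambda_k$. Thus
$$\Lambda_k\le n^{o(1)}\big(\lambda_k+n^{1-\theta D}+np^{\gamma D/2}+Rp_0^\gamma\big)\le n^{-\varepsilon+o(1)}.$$
The last step uses $\theta\gamma D\ge4$ and $2\theta-\gamma\le-\varepsilon$.

The sum over rigid seats is at most $Rn^{-\varepsilon+o(1)}\le n^{-\varepsilon/2+o(1)}$. So Lemma 5.1 applies with $\varepsilon/3$. ∎

### 5.3 Non-existence

*Proof of Theorem 2.1(b).* Fix a moderate allocation $A$. Envy-freeness requires $u_i(A_k)\le b(A_i)$ for all $i,k$. These events involve disjoint sets of utilities. So they all hold with probability at most $\exp(-\sum_k\lambda_k)\le n^{-2m}$. There are at most $n^m$ allocations, so whp no moderate allocation is envy-free.

By Lemma 3.1(iii), a fixed set of $\lceil16\beta r\rceil$ goods is valued above $2r$ by more than $n/2$ agents, except with probability $e^{-\Omega(n)}$. There are $e^{O(\log^3n)}$ such sets, so whp this holds for all of them.

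In any allocation, fewer than $n/2$ bundles have level above $2r$. Hence every bundle of more than $16\beta r$ goods is envied by some agent. ∎

## 6 Envy-freeness for Linearly Many Goods

### 6.1 Perturbed Tops

We use the perturbed goods to cancel the imbalance of the others. That sums of dependent uniform variables can offset a bounded variable is known in greater generality (Mao, Wang, and Wang 2019). The following explicit version suffices here.

**Lemma 6.1.** *Let $x_1,\dots,x_n\in[0,1]$ have average $\bar x$. There are four even lists $(U_{ih})_{i\in[n]}$, for $h=1,\dots,4$, such that $x_i+\sum_hU_{ih}=2+\bar x$ for every $i$.*

*Proof.* Independently for each $i$, draw $V_i$ uniformly from $[0,1]$, and let $I_i=\mathbf 1[V_i<x_i]$. Draw $W_i$ uniformly from $[0,\bar x]$ if $I_i=1$, and from $[\bar x,1]$ otherwise. Set
$$U_{i1}=V_i-x_i+I_i,\quad U_{i2}=1-V_i,\quad U_{i3}=W_i,\quad U_{i4}=\bar x-W_i+1-I_i.$$
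The identity follows by adding.

Both $U_{i1}=(V_i-x_i)\bmod1$ and $U_{i2}$ are uniform. The average of $\Pr[I_i=1]$ is $\bar x$, so the average law of the $W_i$ is uniform. The same then holds for $U_{i4}=(\bar x-W_i)\bmod1$. By Lemma 3.2, all four lists are even whp. ∎

*Proof of Theorem 2.2.* Let $C=\max\{60,4\beta,r_0(1/3,\beta)\}$. Cut $[0,1]$ into $q=\lceil2/\sigma\rceil\le3/\sigma$ equal cells. For each good, fix a cell contained in its interval. Mark the good if its top was drawn from the uniform component and landed in that cell.

Each good is marked independently with probability at least $\xi/3$, so whp at least $\xi m/4\ge5qn$ goods are marked. Given the marks, the marked tops are independent and uniform on their cells.

Group the marked goods of each cell into layers of $n$ goods. This leaves fewer than $qn$ goods over, so we can select $4q$ layers. By Lemma 3.2, whp the tops in each selected layer form an even list after rescaling the cell to $[0,1]$.

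Place the goods outside these layers one at a time into a bundle of lowest level. The resulting levels are $x_0+x_i$, with $x_i\in[0,1]$. Apply Lemma 6.1 to the $x_i$.

Divide the layers into $q$ groups of four. In the $h$-th layer of each group, assign the goods so that their tops are in the same order as the numbers $U_{ih}$. Up to a term independent of $i$, bundle $i$ now has level
$$x_i+q\cdot\frac1q\sum_{h=1}^4U_{ih}\pm O(\delta)=2+\bar x\pm O(\delta).$$

All levels thus agree up to $O(\delta)$, and every bundle has at least $r/\beta-1\ge3$ goods. By Lemma 3.1(i), every load is $O(n\delta^3)\le n^{-1/3}$. Apply Theorem 2.1(a). ∎

### 6.2 Uniform Tops

Write each top as $(2v/\kappa)(y+(\kappa-1)/2)$. The *rescaled tops* $y$ are uniform on $[0,1]$.

*Proof of Theorem 2.3(a).* By Theorem 2.2, we may assume that $r$ is bounded. Passing to a subsequence, write $r=s+\tau$ with a fixed integer $s\ge\kappa$ and $\tau\in[0,1)$.

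We use $(1-\tau)n$ bundles of size $s$ and $\tau n$ bundles of size $s+1$. They hold the fractions $w_s=s(1-\tau)/r$ and $w_{s+1}=(s+1)\tau/r$ of the goods. A bundle of size $\ell$ has level exactly $rv$ if its rescaled tops have average $\mu_\ell$, where
$$\mu_s=\frac12+\frac{\tau\kappa}{2s},\qquad\mu_{s+1}=\frac12-\frac{(1-\tau)\kappa}{2(s+1)}.$$
Note that $w_s\mu_s+w_{s+1}\mu_{s+1}=1/2$ and $\kappa r<s(s+1)$.

We first find $\ell$-mixable laws $F_\ell$ with means $\mu_\ell$ such that
$$w_sF_s+w_{s+1}F_{s+1}=\mathrm{Unif}[0,1].\tag{2}$$
If $\tau=0$, take $F_s$ uniform, and $F_{s+1}$ is not needed. Suppose $\tau>0$.

**Case 1: $\tau\kappa\le s-2$.** Let $F_{s+1}$ be uniform on $[0,2\mu_{s+1}]$. The inequality $\kappa r<s(s+1)$ is equivalent to $w_{s+1}<2\mu_{s+1}$. So (2) defines a law $F_s$ with a positive nondecreasing density on $[0,1]$. Its mean is $\mu_s\in[1/2,1-1/s]$.

**Case 2: $\tau\kappa>s-2$.** Then $(1-\tau)\kappa<2\le s-1$. Let $F_s$ be uniform on $[2\mu_s-1,1]$. The same inequality is equivalent to $w_s<2-2\mu_s$. So (2) defines a law $F_{s+1}$ with a positive nonincreasing density on $[0,1]$. Its mean is $\mu_{s+1}\in[1/(s+1),1/2]$.

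In both cases, Lemma 3.3 gives the required mixability.

For each bundle of size $\ell$, independently sample a vector with marginals $F_\ell$ and sum $\ell\mu_\ell$. By (2) and Lemma 3.2, whp both the $m$ sampled coordinates and the $m$ rescaled tops form even lists. Match these lists in sorted order. This yields a partition with all levels $rv\pm O(\delta)$.

Make it a plan with $D=s$, $\theta=1/2$, $\eta=1/(s+1)$ and no rigid seats. For $h\le s$, the $h$-th part is the good matched to the $h$-th coordinate. The anchor is the remaining good, if there is one.

Cut $[0,1]$ into $\lceil n^{0.4}\rceil$ equal intervals, and define the $h$-classes by the interval containing the $h$-th coordinate. The $n$ coordinates in position $h$ are independent. Their average law is $(1-\tau)F_s+\tau F_{s+1}$, which by (2) has density at least $r/(s+1)\ge1/2$. So whp every class has at least $n^{1/2}$ seats.

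By (1), all floors and ceilings equal $rv\pm O(n^{-0.4})$. Every bundle has at least three goods, so $\Lambda_k=O(n\cdot n^{-1.2})$. Lemma 5.1 applies with $\varepsilon=0.1$. ∎

*Proof of Theorem 2.3(b).* Whp the rescaled tops form an even list. By Theorem 2.1(b), it suffices to show that in this case no moderate partition has total load $O(n\log n)$.

Suppose one does. Its bundle sizes are bounded. By Lemma 3.1(ii), for each fixed $\zeta>0$ only $O(n\log n)$ pairs of bundles differ in level by more than $\zeta$. The levels are bounded and have average $\rho v+o(1)$. Hence all but $o(n)$ bundles have level $\rho v+o(1)$. Ignore the exceptions.

Let $s=\lfloor\rho\rfloor$. Since $s<\rho<s+1$, there are $\Omega(n)$ small bundles, of size at most $s$, and $\Omega(n)$ large bundles, of size at least $s+1$. The average top is at least $\rho v/s-o(1)$ in the small bundles, and at most $\rho v/(s+1)+o(1)$ in the large ones.

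Let the small bundles hold a fraction $w$ of the goods. By evenness, the two rescaled averages are at most $1-w/2+o(1)$ and at least $(1-w)/2-o(1)$, respectively. Their difference is at most $1/2+o(1)$, which is $v/\kappa+o(1)$ on the original scale. Thus
$$\frac{\rho}{s(s+1)}\le\frac1\kappa.$$
This contradicts $\rho>s$ and $\kappa\ge s+1$. ∎

## 7 Envy-freeness for Finitely Many Tops

The *composition* of a bundle is the vector $x\in\mathbb Z^T$ that counts its goods with each top. Its level is $\mathbf v\cdot x$, and we use the same word for real vectors. Let $\mathbf m=(m_1,\dots,m_T)$. The average level is
$$L=\mathbf v\cdot\mathbf m/n=(1+o(1))\,r\sum_h\pi_hv_h.$$

We use two classical facts (Cassels 1959). For a symmetric convex body $K\subset\mathbb R^T$, the product of its successive minima with respect to $\mathbb Z^T$ is at most $2^T/\mathrm{vol}(K)$. Also, if $\mu$ is the last minimum, then $T\mu K$ contains a basis of $\mathbb Z^T$.

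*Proof of Theorem 2.4(a).* Larger bundles tolerate more imbalance. We therefore put all the imbalance into bundles that consist mostly of goods with the lowest top.

**Rounding.** Fix a small $\zeta>0$. Put $X=r^{1-\zeta}$ and
$$K=\{w:\|w\|_\infty\le X,\ |\mathbf v\cdot w|\le X^{-(T-1)}\}.$$
This body has volume $\Theta(1)$. By genericity, its first minimum is at least $X^{-o(1)}$. So its last minimum is at most $X^{o(1)}$. Hence $\mathbb Z^T$ has a basis $w_1,\dots,w_T$ with
$$\|w_h\|_\infty=o(r),\qquad\Delta:=\sum_h|\mathbf v\cdot w_h|\le r^{-(T-1)(1-\zeta)+o(1)}.$$
Rounding coordinates in this basis moves a point by $o(r)$ and changes its level by at most $\Delta$.

**The partition.** Let $\mathbf e_1$ be the first standard unit vector, and put
$$y=(1-\zeta)\frac L{v_1}\mathbf e_1+\zeta\frac{\mathbf m}n,\qquad n_1=\lfloor cn\rfloor,\qquad x=\frac{\mathbf m-n_1y}{n-n_1}.$$
For a small enough constant $c>0$, all coordinates of $x$ and $y$ are positive and of order $r$. Both vectors have level $L$.

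Round $x-(2\Delta/v_1)\mathbf e_1$ to an integer vector $x'$. Its coordinates are positive, and its level lies in $[L-3\Delta,L-\Delta]$. Form $n-n_1$ bundles of composition $x'$.

The remaining goods have count vector $Y=n_1y+(n-n_1)(x-x')$. So $Y/n_1$ is within $o(r)$ of $y$ and has level in $[L,L+O(\Delta)]$. Write $Y$ in the basis, and split each integer coefficient into $n_1$ integers that differ by at most one.

This gives $n_1$ integer vectors with sum $Y$, each a rounding of $Y/n_1$. They have positive coordinates, so they are compositions. Their levels lie in $[L-\Delta,L+O(\Delta)]$, and each has size
$$s\ge(1-2\zeta)\frac L{v_1}\ge(1-2\zeta)(1+\varepsilon-o(1))\frac{\log n}{T\log\log n}.$$

**The loads.** The bundles of composition $x'$ have the lowest level, so their load is zero. By Lemma 3.1(i), every other bundle has load at most
$$n\big(O(\Delta)/s\big)^s\le n\,r^{-T(1-\zeta)s}\le n^{1-(1-\zeta)(1-2\zeta)(1+\varepsilon)+o(1)}.$$
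Here we used $s=\Theta(r)$ and $\log r\ge(1-o(1))\log\log n$. For small $\zeta$, the bound is at most $n^{-\varepsilon/2}$. Since $r\to\infty$, Theorem 2.1(a) applies. ∎

*Proof of Theorem 2.4(b).* Put
$$s^*=(1-\varepsilon/2)\frac{\log n}{T\log\log n}.$$
Then $r=O(s^*)$ and $v_1s^*-L-1=\Omega(s^*)$.

Fix a moderate partition. Only $n^{o(1)}$ compositions can occur in it. By Markov's inequality, at least $n/(L+1)$ bundles have level at most $L+1$. So $n^{1-o(1)}$ of them share a composition $x$.

For some $h$ we have $|m_h-nx_h|\ge\varepsilon n$. Hence at least $\varepsilon n/(16\beta r)$ bundles have a composition other than $x$, and $n^{1-o(1)}$ of these share a composition $y$.

By genericity, the gap $t=|\mathbf v\cdot(x-y)|$ is $\Omega\big((s^*)^{-(T-1)-\varepsilon/4}\big)$. Let $B$ be a bundle with whichever of the two compositions has the higher level. We bound $\Pr[d(B)<t]$ by Lemma 3.1(ii).

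**Case 1: $b(B)>v_1s^*$.** Then $t=\Omega(s^*)$ and $|B|=O(s^*)$, so the probability is at least $n^{-o(1)}$.

**Case 2: $b(B)\le v_1s^*$.** Then $|B|\le s^*$, so the probability is at least
$$\Big(\Omega\big((s^*)^{-T-\varepsilon/4}\big)\Big)^{s^*}=n^{-(1-\varepsilon/2)(1+\varepsilon/(4T))+o(1)}\ge n^{-1+\varepsilon/4}.$$

Each of the $n^{2-o(1)}$ pairs of bundles with compositions $x$ and $y$ contributes this probability to the total load. The average load is therefore at least $n^{\varepsilon/4-o(1)}\ge2r\log n$. Apply Theorem 2.1(b). ∎

## 8 Discussion and Future Work

When all tops are equal, balancing the levels means balancing the numbers of goods, which explains the role of divisibility in earlier work. Continuous variation makes nearly exact balance possible with linearly many goods. With finitely many tops, the attainable balance is a question of Diophantine approximation.

Several questions remain. Theorem 2.1 does not decide every instance. Its positive part needs a large constant ratio $m/n$ and bounds the maximum load, while its negative part concerns the average load. Theorem 2.3 is proved only for integers $\kappa\ge3$. Finally, Algorithm 1 reads all the utilities. It would be interesting to reach these thresholds by sampling, as Kale, Kulkarni, and Garg do for larger $m$.
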